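\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gps}{\gamma_{ps}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Polynomial-time estimation of deep compositions from Markov chains, and the benefit of slow mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Deep networks estimate a composition of $\beta$-smooth functions of $r$ variables at the rate $n^{-2\beta/(2\beta+r)}$, whatever the input dimension $d$. Alquier and Kengne extended this to Markov chains with pseudo-spectral gap $\gamma$, at the cost of replacing $n$ by $n\gamma$. These results place no limit on computation. We show that for efficient estimators dependence is a resource, and that the relevant sample size is $\sqrt{n/\gamma}$, which grows as the chain slows down. For compositions along an unknown tree, we construct a layerwise spectral estimator that uses $O(n^3)$ operations. When the inputs follow the ordinary Gibbs sampler, its risk is at most the square root of the minimax rate. With a slowly mixing block sampler it reaches $n^{-2\beta/(2\beta+r+1)}$, one dimension short of the minimax rate. Both bounds hold up to logarithms and need no nondegeneracy assumption. Conversely, for large $d$, no chain with gap $\gamma$ allows a risk polynomially smaller than $\sqrt{\gamma/n}$. We prove this for all polynomial-time estimators under the noisy XOR hypothesis when $\gamma\ge n^{-1/3}$, and unconditionally for low-degree estimators when $\gamma\geq 1/n$. The upper and lower exponents agree in the limit of high smoothness.

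\medskip
\noindent{\em Keywords:} Compositional models, Markov chains, pseudo-spectral gap, tree tensor networks, computational lower bounds.

\section{Introduction}

A leading statistical explanation for the success of deep learning is that deep networks adapt to compositional structure. If the target is built from $\beta$-smooth functions of at most $r$ variables, with $\beta\ge1$, least squares over ReLU networks attains the minimax rate
\[ \phi_n=n^{-2\beta/(2\beta+r)} \]
up to logarithms, and the input dimension $d$ does not enter the exponent \cite{SH,KL}. Alquier and Kengne \cite{AK} asked what remains of this when the data form a Markov chain with pseudo-spectral gap $\gamma$. They proved that a Gibbs posterior on networks has risk $\phi_{n\gamma}$ up to logarithms, for regression and for logistic classification. They let $\gamma$ vanish with $n$, and interpret $n\gamma$ as an effective sample size. Other works give conditions under which the factor $\gamma$ disappears from the leading term \cite{ZT,ZTPM}. In all these results dependence is a nuisance, at best a harmless one.

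These estimators require a global minimizer or an exact posterior draw, and \cite{AK} points out that the latter is difficult to obtain. It is therefore natural to ask how the gap affects the risk of estimators that can be computed. We find that it acts in the opposite direction.

More precisely, we consider compositions along an unknown tree and put $\tilde n=\sqrt{n/\gamma}$. For every $\gamma\in[1/n,1/2]$ we give a reversible chain with uniform inputs and gap at least $\gamma$, and an estimator computed in $O(n^3)$ operations, such that for scalar component functions
\begin{equation}\label{eq:intro}
\E\|\hat f-f\|^2\le C\log^7 n\,\Big(\tilde n^{-\frac{2\beta}{2\beta+1+r/2}}+n^{-\frac{2\beta}{2\beta+r+1}}\Big).
\end{equation}
The first term is at most $\phi_{\tilde n}$. For constant $\gamma$ the chain can be the ordinary Gibbs sampler. We then show that $\tilde n$ is the right sample size: for large $d$, no chain with gap $\gamma$ lets an efficient estimator improve polynomially on $1/\tilde n$. Here ``efficient'' means polynomial time if $\gamma\ge n^{-1/3}$ and noisy XOR is hard, and low degree in the responses for general $\gamma$. As a baseline, the same reduction shows that with independent inputs the polynomial-time exponent is at most $4\beta^2/d$. Under the XOR hypothesis, it is thus the dependence that makes a dimension-free rate computable.

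It is known for Boolean problems that random walks can help computation. Examples are DNF formulas \cite{BMOS}, Markov random fields \cite{GMM}, and juntas learned by gradient descent \cite{CMM}. The closest work to ours is wedge sampling \cite{LMSZ}; see also \cite{CLV}. There, pairs of entries in the same column of an unfolding overcome the barrier of \cite{BM} for tensor completion. Our estimator uses the same pair statistic. The guarantees of \cite{LMSZ} concern exactly low-rank tensors and depend on incoherence and condition numbers, which are not controlled on a H\"older class. Tree compositions \cite{MP} are known to be well approximated by tree tensor networks \cite{BNS}, and building such networks from the leaves to the root by principal components goes back to \cite{Gra,Nouy}. For independent inputs, layerwise spectral methods for particular Gaussian models are studied in \cite{TDPK}, and lower bounds for hierarchical functions in \cite{LM}. We know of no earlier polynomial-time rate that is dimension-free and uniform over these classes for a passively observed noisy sample, and of no earlier trade-off between such rates and the gap.

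The proofs rest on two constructions. For the upper bound, we estimate a second-moment matrix in relative error when its underlying vectors can be observed only with noise, and accuracy costs time. This combines a multilevel decomposition, in the spirit of \cite{Giles}, with recursive preconditioning as in \cite{KLSU}. For the lower bound, we simulate a whole labelled trajectory of an arbitrary chain from independent examples, by moving the signal of each stretch of time onto a single observation.

Section \ref{sec:setting} fixes the model and describes the two chains. The estimator is defined in Section \ref{sec:est}. Section \ref{sec:main} states an oracle inequality, the resulting rates and the lower bounds, and Section \ref{sec:ex} specializes them to regression and classification. Section \ref{sec:proofs} contains the proofs.

\section{Setting and notations}\label{sec:setting}

We write $[d]=\{1,\dots,d\}$ and $x_A=(x_i)_{i\in A}$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the positive semidefinite order, and $\eig_i$ is the $i$-th largest eigenvalue. The parameters $d,r,w,\beta,K,\sigma$ introduced below are fixed, and $n$ is large. In the upper bounds, the positive constants $c,C$ depend on these parameters only.

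\subsection{Observations and objectives}

Since we count operations, the inputs have finite precision. Let $Q=2^{\lceil\log_2n\rceil}$, and let $\mu$ be the uniform law on the grid $\mathcal X=\{0,1/Q,\dots,1-1/Q\}^d$. Its marginals are denoted by $\mu_A$. For functions on $\mathcal X$, $\|\cdot\|$ is the norm of $L^2(\mu)$.

A \emph{design} is a stationary Markov chain $(W_t)$ on a set $\mathcal W$ of cardinality $n^{O(1)}$, together with a map that sends $W_t$ to an input $X_t\sim\mu$. The design is known and may depend on $n$. Any part of $W_t$ other than $X_t$ can be regarded as an extra covariate that the target ignores. We observe $D_n=(W_t,Y_t)_{1\le t\le n}$, and assume the following throughout.

\begin{itemize}
\item[\textbf{(A)}] Given the chain, the responses $Y_t$ are independent, and the law of $Y_t$ is a fixed function of $X_t$. Moreover, $\E[Y_t|X_t]=f(X_t)$ and $\E[Y_t^2|X_t]\le\sigma^2$.
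\end{itemize}

The risk of an estimator is $\E\|\hat f-f\|^2$. An estimator runs in \emph{polynomial time} if a randomized algorithm computes $\hat f(x)$ from $D_n$ and $x$ in time $n^{O(1)}$. In the upper bounds we count arithmetic operations, charge $O(D^3)$ for diagonalizing a $D\times D$ symmetric matrix, and neglect rounding.

\subsection{Compositions along a tree}

Let $\beta\ge1$ and $\beta_0=\lceil\beta\rceil-1$. The H\"older norm $\|g\|_\beta$ is the maximum of the sup norms of the partial derivatives of $g$ of order at most $\beta_0$, and of the $(\beta-\beta_0)$-H\"older constants, for the sup distance, of those of order $\beta_0$.

Let $2\le r\le d$, $1\le w\le r$ and $K\ge1$. A \emph{shape} $\mathsf T$ is a rooted tree with leaves $1,\dots,d$, in which each internal node has at least two children, together with a dimension $w_v\in\{1,\dots,w\}$ for each node $v$. The leaves and the root have dimension one, and the dimensions of the children of any node sum to at most $r$. We write $A_v\subseteq[d]$ for the set of leaves below $v$. The number of shapes does not depend on $n$.

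A function of shape $\mathsf T$ is computed as follows. Leaf $i$ outputs $x_i$. An internal node $v$ applies to the outputs of its children a map $g_v$, whose components have H\"older norm at most $K$. This map takes values in $[0,1]^{w_v}$, or in $\R$ at the root. Let $\cT=\cT(d,r,w,\beta,K)$ be the set of functions obtained at the root, over all shapes.

The class $\cT$ is contained in a composition class of \cite{SH,AK} with $r$-variate $\beta$-smooth components, and it contains a H\"older ball in $r$ variables. Its minimax rate for independent inputs is therefore $\phi_n$, up to logarithms \cite{SH,Stone}. The case $w=1$ describes compositions in which every intermediate value is used once. Larger $w$ allows several values to be passed on together.

\subsection{Markov chains and pseudo-spectral gap}

Let $P$ be the kernel of the design and $\pi$ its stationary law. Write $\|\cdot\|_0$ for the operator norm on the centred functions of $L^2(\pi)$. The pseudo-spectral gap \cite{Paulin} is
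\[ \gps=\max_{k\ge1}\big(1-\|P^k\|_0^2\big)/k . \]
Under \textbf{(A)}, the chain $(W_t,Y_t)$ has the same gap, since its $k$-step operator first averages out the response and then applies $P^k$. If $k_0$ attains the maximum, then $k_0\gps\le1$, and submultiplicativity gives
\begin{equation}\label{eq:decay}
\|P^k\|_0^2\le(1-k_0\gps)^{\lfloor k/k_0\rfloor}\le e^{1-k\gps}.
\end{equation}

\begin{example}[Gibbs sampler]\label{ex:gibbs}
Here $W_t=X_t$. At each step a uniformly chosen coordinate is resampled. The eigenvalues are $1-j/d$ for $0\le j\le d$, so $\gps\ge1/d$. For this design we put $\Lambda=2$.
\end{example}

\begin{example}[Persistent block sampler]\label{ex:block}
Let $\Lambda=2^J$ with $2\le\Lambda\le n/\log^5n$. A state $(x,A,j)$ consists of an input, a nonempty block $A\subseteq[d]$, and a level $j\in\{1,\dots,J\}$. With probability $1-2^{-j}$, the chain resamples $x_A$ and keeps everything else. Otherwise it \emph{restarts}: it draws $x$ and $A$ uniformly, and draws $j$ with probability proportional to $2^{-j}$.

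Let $\pi$ be the uniform law, let $\kappa(x,A,j)=2^{-j}$, and let $\mathsf E$ be the conditional expectation given $(x_{A^c},A,j)$. Then $Pu=(1-\kappa)\mathsf Eu+\kappa\,\pi(\kappa u)/\pi(\kappa)$. This operator is self-adjoint and positive on $L^2(\pi)$, so $\pi$ is stationary. For centred $u$,
\[
\langle u,Pu\rangle\le\pi((1-\kappa)u^2)+\frac{\pi(\kappa u)^2}{\pi(\kappa)}
=\pi(u^2)-\min_{a\in\R}\pi\big(\kappa(u-a)^2\big)\le(1-1/\Lambda)\,\pi(u^2).
\]
Hence $\gps\ge1/\Lambda$.
\end{example}

The \emph{schedule} is the sequence of updated coordinates in Example \ref{ex:gibbs}, and the sequence of blocks, levels and restart times in Example \ref{ex:block}. We treat it as observed. Indeed, whenever a transition does not reveal which move was made, the estimator can draw the move from its conditional law given the two states. By \textbf{(A)}, this gives the correct joint law of the schedule and the sample.

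\section{Fibres and the layerwise estimator}\label{sec:est}

In this section the design is one of the two above. After dividing the responses by $\sigma$, we may assume that $\sigma=1$. In particular, $|f|\le1$.

An \emph{$A$-fibre of length $s$} consists of $s$ labelled inputs that share a \emph{context} $Z\sim\mu_{A^c}$ in the coordinates outside $A$. Their coordinates in $A$ are independent draws from $\mu_A$, independent of $Z$. The next lemma is the only property of the designs that we use.

\begin{lem}\label{lem:fibres}
Fix a list of $O(\log^2n)$ pairs $(A,s)$, with $A\ne\emptyset$ and $2\le s\le\Lambda$. With probability at least $1-1/n$, the schedule is such that $D_n$ contains, for each entry of the list, a \emph{batch} of at least $cn/(s\log^3n)$ $A$-fibres of length $s$. Given the schedule, all these fibres are independent.
\end{lem}

For a subspace $U\subseteq L^2(\mu_A)$, let $P_U$ be the orthogonal projection of $L^2(\mu)$ onto $U\otimes L^2(\mu_{A^c})$. The squared error of the best rank-$R$ approximation across $A$ is
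\[ \rho_{A,R}(f)=\min_{a_l,b_l}\Big\|f-\sum_{l=1}^Ra_l(x_A)\,b_l(x_{A^c})\Big\|^2 . \]
Fibres allow us to compress a space of features of $x_A$ without modelling how $f$ depends on the remaining variables.

\begin{prop}\label{prop:compress}
Let $U\subseteq L^2(\mu_A)$ be given by an orthonormal basis of size $D\le n$, and let $R\ge1$. From $O(\log^2n)$ batches of $A$-fibres, one can compute an orthonormal basis of a subspace $V\subseteq U$ of dimension at most $2R$ such that, with probability at least $1-1/n$,
\[
\|P_Uf-P_Vf\|^2\le4\rho_{A,R}(f)+CR\Big(\frac Dn\log^7n+\sqrt{\frac D{n\Lambda}}\,\log^4n\Big).
\]
\end{prop}

The procedure is given in Section \ref{sec:compress}. We now define the estimator. Fix an integer $M\ge1$ with $M^{r+w}\le n$, and put $R_v=(\lceil\beta\rceil M)^{w_v}$. For each shape $\mathsf T$, carry out the following steps, with fresh batches every time.

\begin{enumerate}
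\item At leaf $i$, let $V_i$ be the space of functions of $x_i$ that are polynomials of degree at most $\beta_0$ on each of $M$ equal subintervals of $[0,1)$.
\item Moving towards the root, let $U_v$ be the tensor product of the spaces $V_u$ over the children $u$ of $v$. Its dimension is at most $CM^r$. If $v$ is not the root, compress $U_v$ to $V_v$ by Proposition \ref{prop:compress}, with $A=A_v$ and $R=R_v$.
\item At the root, estimate the coefficients of $f$ in the orthonormal basis $(\varphi_l)$ of $U_{\rm root}$ by averaging $Y\varphi_l(X)$ over a batch of $[d]$-fibres of length two. Such a batch is an i.i.d.\ sample. Clip the resulting function to $[-1,1]$ and call it $\hat f_{\mathsf T}$.
\end{enumerate}

Finally, $\hat f$ is the candidate $\hat f_{\mathsf T}$ with the smallest squared error on one more i.i.d.\ batch. Before clipping, each candidate is a tree tensor network, that is, a deep network with multilinear units. Its layers are trained one after the other.

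\section{Oracle inequality and risk bounds}\label{sec:main}

\subsection{Oracle inequality}

Define the approximation error of a shape by
\[ a_{\mathsf T}(f)=\sum_{i=1}^d\|f-P_{V_i}f\|^2+\sum_v\rho_{A_v,R_v}(f), \]
where the second sum runs over the internal nodes other than the root. The following result makes no structural assumption on $f$.

\begin{thm}\label{thm:oracle}
For the designs of Examples \ref{ex:gibbs} and \ref{ex:block}, the estimator $\hat f$ is computed in at most $Cn^3$ operations, and
\[
\E\|\hat f-f\|^2\le C\Big(\min_{\mathsf T}a_{\mathsf T}(f)+\frac{M^{r+w}}n\log^7n+\frac{M^{w+r/2}}{\sqrt{n\Lambda}}\log^4n\Big).
\]
\end{thm}

\subsection{Risk bound on tree compositions}

\begin{thm}\label{thm:upper}
Let $\gamma\in[1/n,1/2]$ and $\tilde n=\sqrt{n/\gamma}$. Consider the design of Example \ref{ex:block}, where $\Lambda$ is the largest power of two not exceeding $\min(1/\gamma,n/\log^5n)$, so that $\gps\ge\gamma$. For a suitable $M$, uniformly over $f\in\cT$,
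\begin{equation}\label{eq:upper}
\E\|\hat f-f\|^2\le C\log^7n\,\Big(\tilde n^{-\frac{2\beta}{2\beta+w+r/2}}+n^{-\frac{2\beta}{2\beta+r+w}}\Big).
\end{equation}
For the Gibbs sampler, the same bound holds with $\tilde n=\sqrt n$.
\end{thm}

The dimension $d$ appears neither in the exponents of \eqref{eq:upper} nor in the exponent of the running time. If $w\le r/2$, which includes scalar components, the Gibbs sampler gives a risk of at most $C\sqrt{\phi_n}\log^7n$. The bound then improves as $\gamma$ decreases, until it reaches the minimax rate of dimension $r+w$.

\subsection{Lower bounds for all Markov designs}

We use two standard notions of efficiency. The first is that of \cite{SW}. An estimator has \emph{degree} at most $\Delta$ if, for each $x$ and each path $(W_1,\dots,W_n)$, the value $\hat f(x)$ is a polynomial of degree at most $\Delta$ in $(Y_1,\dots,Y_n)$. The dependence on the path is arbitrary.

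The second is polynomial time, under a hardness hypothesis. Let $\omega=(\omega_{i,j})_{i\in[d],\,j\in\Z/N\Z}$ be independent uniform signs, and put $\chi_\omega(I)=\prod_i\omega_{i,I_i}$. An \emph{XOR sample} is a pair $(I,B)$, where $I$ is uniform on $(\Z/N\Z)^d$, $B\in\{\pm1\}$, and $\E[B|I,\omega]=\chi_\omega(I)/2$. In a \emph{null sample}, $B$ is instead an independent uniform sign.

\begin{itemize}
\item[\textbf{(H)}] For $d\ge3$ and $a<d/2$, every family of randomized circuits of size $N^{O(1)}$ has advantage $o(1)$ in distinguishing $\lfloor N^a\rfloor$ XOR samples, independent given $\omega$, from as many null samples.
\end{itemize}

This is the noisy XOR, or sparse parity with noise, hypothesis, which originates in \cite{Feige,Alek}. We state it in partite form, which follows from the usual form by discarding the constraints that are not partite. The threshold $d/2$ is supported by sum-of-squares lower bounds \cite{KMOW}.

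\begin{thm}\label{thm:lower}
Let $d\ge8\beta^2$, $\theta\in[0,1]$ and $b>(1+\theta)/2$. Consider any sequence of designs with $\gps\ge n^{-\theta-o(1)}$, and responses in $\{\pm1\}$. There is $c>0$ such that
\begin{equation}\label{eq:lower}
\sup_{f\in\cT,\ |f|\le1/2}\E\|\hat f-f\|^2\ge c\,n^{-b}\qquad\text{for all large }n,
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $\hat f$ has degree at most $n^c$;
\item[(ii)] $\hat f$ runs in polynomial time, \textbf{(H)} holds, and $\theta\le1/3$.
\end{enumerate}
\end{thm}

For $\gamma\asymp n^{-\theta}$, the exponent of $n$ achieved in \eqref{eq:upper} is at least
\[ \frac{1+\theta}2\cdot\frac{2\beta}{2\beta+r+w}, \]
while Theorem \ref{thm:lower} excludes exponents above $(1+\theta)/2$. The ratio of the two tends to one as $\beta\to\infty$. So, within the scope of Theorem \ref{thm:lower}, no choice of chain and estimator allows $\tilde n$ in \eqref{eq:upper} to be replaced by a larger power of $n$ with a gain that persists for large $\beta$. In particular, in this limit the ordinary Gibbs sampler is optimal among all designs whose gap is bounded away from zero.

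For comparison, we record what the first step of the proof gives for independent inputs. It follows the familiar route from XOR to tensor problems \cite{BM}.

\begin{prop}\label{prop:iid}
Assume \textbf{(H)} and $d\ge3$. If the $W_t=X_t$ are i.i.d.\ and the responses lie in $\{\pm1\}$, then every polynomial-time estimator satisfies \eqref{eq:lower} for every $b>4\beta^2/d$.
\end{prop}

Since independent inputs have $\gps=1$, the bound \eqref{eq:upper} cannot hold for every chain with a given lower bound on the gap. The gap limits what the best chain can offer.

\begin{rmrk}
The sample sizes $n\gamma$ and $\sqrt{n/\gamma}$ cross at $\gamma=n^{-1/3}$. If $\theta<1/3$, $\beta$ is large and $d\ge8\beta^2$, then under \textbf{(H)} the rate $\phi_{n\gamma}$ of \cite{AK} is out of reach in polynomial time, for every design. No efficient sampler or approximation of their posterior can then retain its guarantee. If $\theta>1/3$ and $w\le r/2$, the bound \eqref{eq:upper} is polynomially smaller than $\phi_{n\gamma}$. The bound of \cite{AK} is of course more general, since it covers all chains and does not require conditionally independent responses.
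\end{rmrk}

\begin{rmrk}
Several questions remain open. We do not determine the best exponent for fixed $\beta$, nor whether the extra $w$ dimensions in \eqref{eq:upper} can be removed. For $\theta>1/3$, the bound $(1+\theta)/2$ is proved only for low-degree estimators. Compositions along general directed graphs are covered only through the parameter $w$, which may then be large. Finally, our constants grow faster than exponentially with $d$.
\end{rmrk}

\section{Examples in regression and classification}\label{sec:ex}

\subsection{Nonparametric regression}

Let $Y_t=f(X_t)+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d., centred and independent of the design. For $f\in\cT$, Assumption \textbf{(A)} holds as soon as $\E\varepsilon_t^2<\infty$, so Theorem \ref{thm:upper} applies even to heavy-tailed noise.

Take $r=2$ and $w=1$. After rescaling, the class contains the additive models with unknown link $g(g_1(x_1)+\dots+g_d(x_d))$ of \cite{HM}, and the binary tree compositions of \cite{MP}. For $\beta=2$, and up to logarithms, the rates compare as follows.
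\begin{center}
\begin{tabular}{lll}
Inputs & Computation & Risk\\\hline
independent & unrestricted & $n^{-2/3}$ (minimax)\\
Gibbs sampler & $O(n^3)$ & at most $n^{-1/3}$\\
block sampler, $\gamma=n^{-5/7}$ & $O(n^3)$ & at most $n^{-4/7}$
\end{tabular}
\end{center}
In the last row, $\phi_{n\gamma}=n^{-4/21}$. Our lower bounds are proved for binary responses, to which we now turn.

\subsection{Classification with the logistic loss}

Let $Y_t\in\{\pm1\}$ and $\PP(Y_t=1|X_t=x)=1/(1+e^{-h^*(x)})$. Let $\mathcal E(h)$ be the excess risk of $h$ for the loss $\log(1+e^{-yh(x)})$.

\begin{cor}
The upper bound of Theorem \ref{thm:upper}, and the lower bounds of Theorem \ref{thm:lower}(ii) and Proposition \ref{prop:iid}, hold for $\sup_{h^*\in\cT}\E\,\mathcal E(\hat h)$.
\end{cor}

\begin{proof}
The regression function $f=\tanh(h^*/2)$ lies in $\cT$ with a larger radius. Clip $\hat f$ at $\pm\tanh(K/2)$ and put $\hat h=2\artanh\hat f$. The second derivative of the loss is at most $1/4$, so $\mathcal E(\hat h)\le\|\hat h-h^*\|^2/8\le C\|\hat f-f\|^2$. Conversely, Pinsker's inequality gives $\mathcal E(h)\ge\|\tanh(h/2)-f\|^2/2$ for every $h$. By Lemma \ref{lem:hard}, the functions used in the lower bounds have their logits in $\cT$.
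\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Some technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:fibres}]
Consider first the block sampler. The restarts cut the trajectory into an initial segment and i.i.d.\ excursions. Given the schedule, the excursions are independent fibres. Given its level $j$, the length $T$ of an excursion is geometric with parameter $p=2^{-j}\ge1/\Lambda$. With $z=(1-1/(2\Lambda))^{-1}$,
\[ \E[z^T|j]=\frac p{p-1/(2\Lambda)}\le1+\frac{2^j}\Lambda . \]
Level $j$ has probability at most $2^{1-j}$, so $\E z^T\le e^{2J/\Lambda}$. The corresponding expectation for the initial segment is at most $2$. By Markov's inequality, the first $\lfloor n/(8J)\rfloor$ excursions end by time $n$, except with probability $2e^{-n/(4\Lambda)}$.

Share these excursions equally among the entries of the list, so that each entry receives at least $cn/\log^3n$ of them. By considering the level $j=\lceil\log_2s\rceil$, we see that an excursion has block $A$ and length at least $s$ with probability at least $c/s$. The number of suitable excursions for the entry $(A,s)$ is therefore binomial, with mean at least $cn/(s\log^3n)\ge c\log^2n$. A Chernoff bound and a union bound give the claim.

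For the Gibbs sampler, cut the trajectory into windows of $2d$ transitions. With probability at least $d^{-2d}$, the first $d$ updates in a window visit all the coordinates and the last $d$ visit exactly those of $A$. The observations at the middle and at the end of such a window form an $A$-fibre of length two, independent of the earlier windows. We conclude in the same way.
\end{proof}

The next lemma is a version of the rank estimates of \cite{BNS}.

\begin{lem}\label{lem:rank}
If $f\in\cT$ has shape $\mathsf T$, then $a_{\mathsf T}(f)\le CM^{-2\beta}$.
\end{lem}

\begin{proof}
Let $v$ be a node other than the root, with output $y_v(x_{A_v})$. Then $f(x)=G(y_v(x_{A_v});x_{A_v^c})$, where $G(\cdot\,;z)$ composes the maps on the path from $v$ to the root, with their other arguments frozen. Since $\beta\ge1$, the chain rule gives $\|G(\cdot\,;z)\|_\beta\le C$, uniformly in $z$.

Replace $G(\cdot\,;z)$ by a Taylor polynomial of degree $\beta_0$ on each of $M^{w_v}$ equal cubes. The uniform error is at most $CM^{-\beta}$. The result is a linear combination of at most $R_v$ fixed functions of $y_v$, with coefficients that depend on $z$. If $v$ is a leaf, these functions belong to $V_v$.
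\end{proof}

The learned features may be very large on small sets. We handle this by truncation, as in \cite{Minsker}.

\begin{lem}\label{lem:trunc}
Let $S,S_1,\dots,S_q$ be i.i.d.\ $D\times D$ matrices of rank at most one, with $\|\E SS^\top\|\le v$ and $\|\E S^\top S\|\le v$. For $\eta\in(0,1)$, put $u=\log(2D/\eta)$ and $b=\sqrt{vq/u}$. With probability at least $1-\eta$,
\[ \Big\|\frac1q\sum_{i=1}^qS_i\ind\{\|S_i\|\le b\}-\E S\Big\|\le4\sqrt{vu/q}. \]
\end{lem}

\begin{proof}
For unit vectors $x,y$, the rank condition gives $|x^\top Sy|\,\|S\|=|S^\top x|\,|Sy|$. By the Cauchy--Schwarz inequality, the bias due to truncation has norm at most $v/b$. The centred truncated matrices have norm at most $2b$, and both of their second-moment matrices have norm at most $v$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} bounds the norm of their average by $\sqrt{2vu/q}+4bu/(3q)$, with probability at least $1-\eta$. Adding the three terms gives the result.
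\end{proof}

\subsection{Proof of Proposition \ref{prop:compress}}\label{sec:compress}

Let $\varphi=(\varphi_1,\dots,\varphi_D)^\top$ be the basis of $U$, and put
\[ F(z)=\int\varphi(x_A)f(x_A,z)\,d\mu_A(x_A),\qquad\Gamma=\E\big[F(Z)F(Z)^\top\big]. \]
Bessel's inequality gives $|F|\le1$. Within a fibre, given the context $Z$, the vectors $Y\varphi(X_A)$ are i.i.d.\ with mean $F(Z)$ and covariance $\preceq I$.

Let $k=\lceil32\log n\rceil$. Let $H$ be the largest positive integer with $2^{H+1}(k+1)\le\Lambda$, and let $H=0$ if there is none. Put $L=2^H$, so that $1/L\le C\log n/\Lambda$.

\medskip\noindent\textbf{Step 1: a multilevel estimate in operator norm.}
Let $B$ be a given symmetric matrix with $\|B\|\le1$, and let $\lambda$ be a given bound on $\|B\Gamma B\|$. We claim that $H+1$ batches yield a symmetric matrix $\hat\Sigma$ such that, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:op}
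\|\hat\Sigma-B\Gamma B\|\le\sqrt{\delta(\lambda+1/L)},\qquad\text{where }\delta=CD\log^7n/n .
\end{equation}
The idea is to treat each context with a fibre just long enough to see its signal.

Put $G=BF(Z)$. An \emph{$h$-average} is the mean of $2^h$ vectors $YB\varphi(X_A)$ from one fibre. Given $Z$, it has mean $G$ and covariance $\preceq2^{-h}I$. Hence it lies within $2\sqrt{D2^{-h}}$ of $G$ with probability at least $3/4$.

For $0\le h<H$, test $h$ takes $k$ disjoint $h$-averages, and fires if more than half of them have norm greater than $3\sqrt{D2^{-h}}$. Hoeffding's inequality gives the following two facts, conditionally on $Z$.
\begin{itemize}
\item If $|G|^2\le D2^{-h}$, the test fires with probability at most $n^{-4}$.
\item If $|G|^2>25D2^{-h}$, the test fails to fire with probability at most $n^{-4}$.
\end{itemize}
Run the tests on disjoint observations. Let $\tau$ be the index of the first test that fires, with $\tau=H$ if none does, and put $p_h=\PP(\tau=h|Z)$. For $0\le h\le H$, define
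\[ S^{(h)}=\ind\{\tau=h\}\,\xi\xi'^\top, \]
where $\xi,\xi'$ are two further disjoint $h$-averages. A copy of $S^{(h)}$ can be computed from one fibre of length $2^{h+1}(k+1)$, or of length two when $H=0$. So one batch gives $q_h\ge c2^{-h}n/\log^4n$ independent copies. Since $\sum_hp_h=1$,
\[ \sum_{h=0}^H\E S^{(h)}=\sum_{h=0}^H\E[p_hGG^\top]=B\Gamma B . \]

We now bound the second moments. By conditional independence,
\[ \E\big[S^{(h)}S^{(h)\top}\big|Z\big]\preceq p_h\big(|G|^2+D2^{-h}\big)\big(GG^\top+2^{-h}I\big). \]
We have $p_h|G|^2\le50p_hD2^{-h}+n^{-4}$. For $h=0$ this follows from $|G|\le1$. For $h\ge1$ it follows from the second fact, because $\tau=h$ requires that test $h-1$ does not fire. Thus
\[ \big\|\E S^{(h)}S^{(h)\top}\big\|\le51D2^{-h}\big(\lambda+2^{-h}\E p_h\big)+2n^{-4}. \]
For $h<H$, the first fact and $\E|G|^2\le D\lambda$ give $\E p_h\le n^{-4}+2^h\lambda$. For $h=H$, we have $2^{-h}\E p_h\le1/L$. Since $L\le n$, in all cases
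\[ \big\|\E S^{(h)}S^{(h)\top}\big\|\le v_h:=CD2^{-h}(\lambda+1/L). \]
The same bound holds for the transpose, which has the same law.

Apply Lemma \ref{lem:trunc} at each level, with $\eta=n^{-3}$. The factor $2^{-h}$ cancels in $v_h/q_h$, so each error is at most $C\sqrt{D(\lambda+1/L)\log^5n/n}$. Summing the $H+1\le C\log n$ estimates and taking the symmetric part proves \eqref{eq:op}.

\medskip\noindent\textbf{Step 2: from operator norm to relative error.}
Put $\lambda_*=288\delta+17\sqrt{\delta/L}$. For $\lambda\ge\lambda_*$, the bound in \eqref{eq:op} is at most $\lambda/12$. With $\lambda_j=2^{-j}$, we construct matrices $\Omega_j$ such that
\begin{equation}\label{eq:rel}
\tfrac12(\Gamma+\lambda_jI)\preceq\Omega_j\preceq\tfrac32(\Gamma+\lambda_jI).
\end{equation}
Since $\|\Gamma\|\le1$, we can take $\Omega_0=I$.

Suppose that \eqref{eq:rel} holds and that $\lambda_j\ge\lambda_*$. Then $B=(\lambda_j/2)^{1/2}\Omega_j^{-1/2}$ satisfies $\|B\|\le1$ and $\|B\Gamma B\|\le\lambda_j$. Apply Step 1 with fresh batches, and put $\Omega_{j+1}=B^{-1}\hat\Sigma B^{-1}+\lambda_{j+1}I$. On the event \eqref{eq:op},
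\[
\pm\big(\Omega_{j+1}-\Gamma-\lambda_{j+1}I\big)\preceq\frac{\lambda_j}{12}B^{-2}=\frac16\Omega_j\preceq\frac12(\Gamma+\lambda_{j+1}I),
\]
which is \eqref{eq:rel} for $j+1$. We stop at the first $j$ with $\lambda_j<\lambda_*$, and write $\Omega=\Omega_j$. This takes $O(\log n)$ rounds, and all of them succeed with probability at least $1-1/n$. If some $\Omega_j$ is not positive definite, the procedure returns an arbitrary subspace of dimension $\min(D,2R)$.

\medskip\noindent\textbf{Step 3: principal components.}
If $D\le2R$, take $V=U$. Otherwise, let $V$ be spanned by the functions $e^\top\varphi$, where $e$ ranges over $2R$ leading orthonormal eigenvectors of $\Omega$. Let $\Pi$ be the projection of $\R^D$ onto the span of the remaining eigenvectors. Then $\|P_Uf-P_Vf\|^2=\tr(\Pi\Gamma\Pi)$.

Put $\rho=\sum_{i>R}\eig_i(\Gamma)$. By the Eckart--Young theorem, $\rho=\rho_{A,R}(P_Uf)$. This is at most $\rho_{A,R}(f)$, because $P_U$ is a contraction that does not increase the rank. By \eqref{eq:rel},
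\[ \|\Pi\Gamma\Pi\|\le2\eig_{2R+1}(\Omega)\le3\big(\eig_{2R+1}(\Gamma)+\lambda_*\big)\le3(\rho/R+\lambda_*). \]
We use this bound for the first $R$ eigenvalues of $\Pi\Gamma\Pi$, and $\eig_i(\Pi\Gamma\Pi)\le\eig_i(\Gamma)$ for the others. This gives $\tr(\Pi\Gamma\Pi)\le4\rho+3R\lambda_*$, which is the stated bound. \qed

\subsection{Proofs of Theorems \ref{thm:oracle} and \ref{thm:upper}}

The estimator needs $O(\log^2n)$ batches, whose blocks and lengths can be listed in advance. We condition on a schedule for which Lemma \ref{lem:fibres} supplies them; otherwise the estimator returns $0$. The space $U_v$ is independent of the batches used at $v$. So the conclusion of Proposition \ref{prop:compress} holds at all nodes of all shapes, except with probability $C/n$. The loss is at most $4$, so the exceptional events contribute at most $C/n$ to the risk.

Fix a shape $\mathsf T$. The projection $P_{U_v}$ is the product of the commuting projections $P_{V_u}$ over the children $u$ of $v$. Together with $V_v\subseteq U_v$, this gives
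\[
\|f-P_{U_v}f\|^2\le\sum_u\|f-P_{V_u}f\|^2,\qquad
\|f-P_{V_v}f\|^2=\|f-P_{U_v}f\|^2+\|P_{U_v}f-P_{V_v}f\|^2 .
\]
We apply these relations from the leaves to the root, with $R_v\le CM^w$ and $\dim U_v\le CM^r$, and obtain
\[
\|f-P_{U_{\rm root}}f\|^2\le4a_{\mathsf T}(f)+C\Big(\frac{M^{r+w}}n\log^7n+\frac{M^{w+r/2}}{\sqrt{n\Lambda}}\log^4n\Big).
\]
An i.i.d.\ batch has size $m\ge cn/\log^3n$. Each coefficient estimated at the root has variance at most $1/m$, which adds $CM^r/m$ to the risk. Clipping does not increase it.

It remains to treat the selection step. Condition on the candidates, and put $e_{\mathsf T}=\|\hat f_{\mathsf T}-f\|^2$. Let $\hat e_{\mathsf T}$ be the average of $(Y-\hat f_{\mathsf T}(X))^2-(Y-f(X))^2$ over the last batch. It has mean $e_{\mathsf T}$ and variance at most $16e_{\mathsf T}/m$. Since $(|x|-a)_+\le x^2/(4a)$ for $a>0$, the variable
\[ \zeta=\sum_{\mathsf T}\big(|\hat e_{\mathsf T}-e_{\mathsf T}|-e_{\mathsf T}/2\big)_+ \]
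has expectation at most $C/m$. The selected shape minimizes $\hat e_{\mathsf T}$, so its error is at most $3\min_{\mathsf T}e_{\mathsf T}+4\zeta$. This proves the risk bound of Theorem \ref{thm:oracle}.

Evaluating all the features at one input costs $O(M^{r+w})=O(n)$ operations. Multiplying a vector by $B$, or forming an outer product, costs $O(D^2)$ with $D\le CM^r$. There are $O(n)$ such operations, and $O(\log n)$ diagonalizations and matrix products. Since $M^r\le n^{r/(r+w)}$, the total cost is $O(n^3)$.

For Theorem \ref{thm:upper}, the choice of $\Lambda$ gives $(n\Lambda)^{-1/2}\le C(1/\tilde n+\log^{5/2}n/n)$. The same holds for the Gibbs sampler, with $\tilde n=\sqrt n$. By Lemma \ref{lem:rank}, the risk is at most
\[ C\log^7n\,\big(M^{-2\beta}+M^{r+w}/n+M^{w+r/2}/\tilde n\big). \]
Take $M=\big\lfloor\min\big(n^{1/(2\beta+r+w)},\ \tilde n^{1/(2\beta+w+r/2)}\big)\big\rfloor$. \qed

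\subsection{A family of hard targets}

In Theorem \ref{thm:lower} and in Proposition \ref{prop:iid}, we have $d\ge3$ and $b>4\beta^2/d$. So we can choose $\alpha$ with $2/d<\alpha<\min(1,b/(2\beta^2))$. Let $N$ be the power of two in $[n^\alpha,2n^\alpha)$, and put $\epsilon=n^{-b/2}$. Then $\epsilon N^{\beta^2}\to0$. Moreover, for large $n$, the number $4N$ divides $Q$, and $n+1\le N^a$ for some fixed $a<d/2$.

The \emph{cell} of $x$ is $\lfloor Nx\rfloor\in(\Z/N\Z)^d$. Let $\mathcal X_0$ be the set of $x\in\mathcal X$ for which every $Nx_i$ has fractional part less than $1/4$. Then $\mu(\mathcal X_0)=4^{-d}$.

\begin{lem}\label{lem:hard}
There are explicit functions $c_\nu:\mathcal X\to[-1,1]$, $\nu\in\{0,1\}^d$, such that for large $n$ and all $\omega$, the function
\begin{equation}\label{eq:hard}
f_\omega(x)=\epsilon\sum_\nu c_\nu(x)\,\chi_\omega(\lfloor Nx\rfloor+\nu)
\end{equation}
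has the following properties. It satisfies $|f_\omega|\le\epsilon$, it equals $\epsilon\chi_\omega(\lfloor Nx\rfloor)$ on $\mathcal X_0$, and both $f_\omega$ and $2\artanh f_\omega$ belong to $\cT$.
\end{lem}

\begin{proof}
Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Define
\[
u_i(x)=\ind\{\omega_{i,0}=-1\}+\sum_{j=0}^{N-1}\ind\{\omega_{i,j}\ne\omega_{i,j+1}\}\,\psi(Nx-j),\qquad
f_\omega(x)=\epsilon\cos\Big(\pi\sum_{i=1}^du_i(x_i)\Big).
\]
For a scalar $x$, put $j=\lfloor Nx\rfloor$ and $z=e^{\mathrm i\pi\psi(Nx-j)}$. Checking the two cases $\omega_{i,j+1}=\pm\omega_{i,j}$ gives
\[ e^{\mathrm i\pi u_i(x)}=\omega_{i,j}\,\frac{1+z}2+\omega_{i,j+1}\,\frac{1-z}2 . \]
Multiplying over the coordinates and taking real parts gives \eqref{eq:hard}. On $\mathcal X_0$, every $z$ equals one.

We have $0\le u_i\le N+1$, and $|u_i^{(l)}|\le CN^l$ for $1\le l\le\lceil\beta\rceil$. Hence, for a small constant $c_0$, the functions $g_i=c_0N^{-\beta}u_i$ take values in $[0,1]$ and satisfy $\|g_i\|_\beta\le1$. Their average $y=d^{-1}\sum_ig_i(x_i)$ is computed along a binary tree by the maps
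\[ (x_1,x_2)\mapsto\tfrac12\big(g_1(x_1)+g_2(x_2)\big),\qquad(y',x_i)\mapsto\tfrac{i-1}i\,y'+\tfrac1i\,g_i(x_i)\quad(3\le i\le d), \]
all of which have norm at most one. We compose the last map with $y\mapsto\epsilon\cos(\pi dN^\beta y/c_0)$. The resulting root map has norm $O(\epsilon N^{\beta^2})=o(1)$, and this remains true after applying $2\artanh$.
\end{proof}

In the remaining proofs, we bound from below the risk averaged over uniform $\omega$.

\subsection{Proofs of Proposition \ref{prop:iid} and Theorem \ref{thm:lower}(ii)}

\noindent\textbf{Step 1: it suffices to simulate the sample.}
Suppose that a circuit of polynomial size turns $n$ XOR samples into a data set whose law is within $o(1)$ in total variation of that of $D_n$ under $f_\omega$, uniformly in $\omega$. Run the estimator on this data set. Take one more sample $(I,B)$, and draw $x$ uniformly among the points of $\mathcal X_0$ in cell $I$. Accept if the sign of $\hat f(x)$ equals $B$, where $0$ has sign $+1$.

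For null samples, the acceptance probability is $1/2$. For XOR samples, suppose that the average risk is at most $4^{-d-1}\epsilon^2$. A wrong sign costs at least $\epsilon^2$ on $\mathcal X_0$, so the sign differs from $\chi_\omega(I)$ with probability at most $1/4+o(1)$. The acceptance probability is then at least $5/8-o(1)$. By \textbf{(H)}, this can happen for only finitely many $n$, which gives \eqref{eq:lower}.

\medskip\noindent\textbf{Step 2: independent examples.}
Let $\kappa\ge1$ satisfy $2^{d+1}\kappa\epsilon\le1$. Given an XOR sample $(I,B)$, draw $\nu$ uniformly in $\{0,1\}^d$, and draw $X$ uniformly in the cell $I-\nu$. Then draw $Y\in\{\pm1\}$ with mean $2^{d+1}\kappa\epsilon\,c_\nu(X)B$. The variables $X$ and $\nu$ are independent and uniform, so \eqref{eq:hard} gives
\begin{equation}\label{eq:amp}
X\sim\mu,\qquad\E[Y|X,\omega]=\kappa f_\omega(X).
\end{equation}
With $\kappa=1$, this proves Proposition \ref{prop:iid}.

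\medskip\noindent\textbf{Step 3: planting the examples in a trajectory.}
Put $\ell=\lceil(1+\log(n^2|\mathcal W|))/\gps\rceil\le n^{\theta+o(1)}$. Since $b>(1+\theta)/2$ and $\theta\le1/3$,
\begin{equation}\label{eq:small}
\ell\epsilon\to0\qquad\text{and}\qquad n\ell\epsilon^4\to0 .
\end{equation}
We simulate $m=\lceil n/\ell\rceil$ consecutive periods of $\ell$ steps, and keep the first $n$ observations.

Draw fair bits $\zeta_1,\dots,\zeta_{m+1}$, and put $A_j=\zeta_j(1-\zeta_{j+1})$. Period $j$ is called active if $A_j=1$. Two consecutive periods are never both active. In each active period, choose a uniform time, and place there an independent example \eqref{eq:amp} with $\kappa=4\ell$. Draw the path $(W_t)$ from its conditional law given the inputs at the chosen times, or arbitrarily if these inputs have probability zero. At all other times, let the responses be independent uniform signs.

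The conditional path can be sampled by the forward--backward recursion on $\mathcal W$. This takes a circuit of polynomial size, in which $P$, $\pi$ and the $c_\nu$ are hard-wired. Rounding all probabilities to polynomially many digits changes the joint laws involved by $o(1)$.

The chosen times are more than $\ell$ apart. For $k\ge\ell$, the $\chi^2$ divergence of the law of $(W_t,W_{t+k})$ from $\pi\otimes\pi$ is the squared Hilbert--Schmidt norm of $P^k$ on centred functions. By \eqref{eq:decay}, it is at most $|\mathcal W|e^{1-\ell\gps}\le n^{-2}$. By the chain rule, the joint law of the states of the design at the chosen times has Kullback--Leibler divergence at most $1/n$ from the product law.

Consequently, the simulated data are within $o(1)$ in total variation of the following experiment. The path has exactly the law of the design, and is independent of the chosen times. The responses have mean $4\ell f_\omega(X_t)$ at the chosen times, and mean zero elsewhere.

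\medskip\noindent\textbf{Step 4: comparison of the responses.}
Fix $\omega$ and the path. All densities below are taken with respect to uniform signs. With $t$ ranging over period $j$, put
\[ S_j=\sum_ty_tf_\omega(X_t),\qquad p_j=\prod_t\big(1+y_tf_\omega(X_t)\big), \]
and put $S_0=0$. In the true model, the responses have density $\prod_jp_j$.

In the experiment of Step 3, averaging over the chosen times shows that the first $j$ periods have density $q_j=\E_\zeta\prod_{i\le j}(1+4A_iS_i)$. For a set $\mathcal J$ of periods, $\E\prod_{i\in\mathcal J}4A_i$ equals $0$ if $\mathcal J$ contains two neighbours, and equals $1$ otherwise. Therefore
\[ q_j=q_{j-1}+S_jq_{j-2},\qquad q_0=q_{-1}=1 . \]
The conditional density of period $j$ given the earlier periods is thus
\[ \varrho_j=q_j/q_{j-1}=1+S_j/\varrho_{j-1},\qquad\varrho_0=1 . \]
By \eqref{eq:small}, $|S_j|\le\ell\epsilon\le1/4$ for large $n$. By induction, $\varrho_j\ge1/2$ and $|\varrho_j-1|\le2|S_j|$. It follows that
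\[ |\varrho_j-1-S_j|\le4|S_j|\,|S_{j-1}| . \]
On the other hand, orthogonality of the monomials gives
\[ \int(p_j-1-S_j)^2\le(1+\epsilon^2)^\ell-1-\ell\epsilon^2\le\ell^2\epsilon^4,\qquad\int S_j^2\le\ell\epsilon^2 . \]
Integrating over the responses of period $j$, we obtain
\[ \int\frac{(p_j-\varrho_j)^2}{\varrho_j}\le4\ell^2\epsilon^4+64\,\ell\epsilon^2S_{j-1}^2 . \]
In the true model, $\E S_{j-1}^2\le\ell\epsilon^2+\ell^2\epsilon^4\le2\ell\epsilon^2$. By the chain rule, the Kullback--Leibler divergence of the true law of the responses from the simulated law is at most $132\,m\ell^2\epsilon^4\le264\,n\ell\epsilon^4$. This tends to zero by \eqref{eq:small}, uniformly in $\omega$ and in the path. Pinsker's inequality and Step 1 complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}(i)}

We use two known results. The first is hypercontractivity on the uniform cube \cite[Chapter 9]{OD}. Write $u^{=j}$ for the homogeneous part of degree $j$ of a function $u$. If $p$ has degree at most $\Delta$, then
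\[ \|p\|_q\le(q-1)^{\Delta/2}\|p\|_2\quad(q\ge2),\qquad\|u^{=j}\|_2\le(q-1)^{-j/2}\|u\|_q\quad(1<q\le2). \]
Applying the second inequality to $u=p^2$ with $q=1+1/\Delta$, and then the first, we get
\begin{equation}\label{eq:level}
\|(p^2)^{=j}\|_2\le e^2\Delta^{j/2}\|p\|_2^2 .
\end{equation}

The second is Hoeffding's lemma for Markov chains \cite{FJS}. For a stationary chain with $\|P\|_0=\lambda<1$ and a function with $|u|\le1$, the sum $\sum_{t\le m}(u(W_t)-\pi u)$ is sub-Gaussian with variance proxy $m(1+\lambda)/(1-\lambda)$. We apply it to the $k=\lceil3/\gps\rceil$ subsequences of step $k$, for which $\lambda\le1/e$ by \eqref{eq:decay}. Minkowski's inequality then gives
\begin{equation}\label{eq:mom}
\Big\|\sum_{t\le n}\big(u(W_t)-\pi u\big)\Big\|_q\le C\sqrt{qn/\gps}\qquad(q\ge2).
\end{equation}
If $k>n$, this bound is trivial.

\medskip\noindent\textbf{Step 1: the overlap is small.}
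Let $\omega'$ be an independent copy of $\omega$, and put
\[ O=\int f_\omega f_{\omega'}\,d\mu,\qquad T=\sum_{t\le n}f_\omega(X_t)f_{\omega'}(X_t). \]
By \eqref{eq:hard}, given $\omega'$, the variable $O$ is a combination of the $N^d$ monomials $\chi_\omega(I)$, with coefficients bounded by $2^d\epsilon^2N^{-d}$. Hence $\|O\|_q\le Cq^{d/2}\epsilon^2N^{-d/2}$ for $q\ge2$.

Fix $0<\eta<b-(1+\theta)/2$. By \eqref{eq:mom} and $N^{d/2}\ge n$, we have for large $n$ and all $q\ge2$,
\[ \|T\|_q\le n\|O\|_q+C\epsilon^2\sqrt{qn/\gps}\le q^{d/2}n^{-\eta}. \]
Take $\Delta=\lfloor n^c\rfloor$ with $c<2\eta/(d+2)$, and put $\tau=(2\Delta)^{d/2}n^{-\eta}$. Then $\|T\|_q\le\tau$ for $1\le q\le2\Delta$, and $\Delta\tau\to0$.

\medskip\noindent\textbf{Step 2: a lower bound on second moments.}
Given the path, put $L_\omega(y)=\prod_t(1+y_tf_\omega(X_t))$ and $\bar L=\E_\omega L_\omega$. Then
\[
\|\bar L^{=j}\|_2^2=\sum_{|\mathcal J|=j}\Big(\E_\omega\prod_{t\in\mathcal J}f_\omega(X_t)\Big)^2
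\le\sum_{t_1,\dots,t_j}\Big(\E_\omega\prod_{i=1}^jf_\omega(X_{t_i})\Big)^2=\E_{\omega,\omega'}T^j .
\]
Averaging over the path shows that $\sum_{j=1}^{2\Delta}\Delta^{j/2}\|\bar L^{=j}\|_2$ has expectation at most $\sum_{j\ge1}(\Delta\tau)^{j/2}=o(1)$. Let $\mathcal G$ be the set of paths for which this sum is at most $1/(2e^2)$. Then $\PP(\mathcal G)\to1$. On $\mathcal G$, by \eqref{eq:level} and $\bar L^{=0}=1$, every $p$ of degree at most $\Delta$ satisfies
\[ \int p^2\bar L\ge\|p\|_2^2-\sum_{j=1}^{2\Delta}\|(p^2)^{=j}\|_2\,\|\bar L^{=j}\|_2\ge\tfrac12\|p\|_2^2 . \]

\medskip\noindent\textbf{Step 3: conclusion.}
Fix a path in $\mathcal G$ and a point $x$. Let $p=\hat f(x)$, and let $H_x$ be the part of degree at most $\Delta$ of $\E_\omega[f_\omega(x)L_\omega]$. Averaging over $\omega$ and the responses,
\[
\E\big(p-f_\omega(x)\big)^2=\E_\omega f_\omega(x)^2-2\int pH_x+\int p^2\bar L\ \ge\ \E_\omega f_\omega(x)^2-2\|H_x\|_2^2 .
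\]
The same expansion as in Step 2 gives $\int\|H_x\|_2^2\,d\mu(x)\le\sum_{j=0}^\Delta\E_{\omega,\omega'}[OT^j]$. By the Cauchy--Schwarz inequality, the average of this quantity over the path is at most $\|O\|_2\sum_{j\ge0}\tau^j=o(\epsilon^2)$. Finally, $\|f_\omega\|^2\ge4^{-d}\epsilon^2$ by Lemma \ref{lem:hard}. The average risk is therefore at least $(4^{-d}-o(1))\,n^{-b}$. \qed

\begin{thebibliography}{99}\small
\bibitem{Alek} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem{AK} P. Alquier and W. Kengne. Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds. arXiv:2410.21702.
\bibitem{BNS} M. Bachmayr, A. Nouy and R. Schneider. Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions. arXiv:2112.01474.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
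\bibitem{BMOS} N. Bshouty, E. Mossel, R. O'Donnell and R. Servedio. Learning DNF from random walks. \emph{J. Comput. System Sci.} 71, 2005.
\bibitem{CLV} S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. \emph{ICML}, 2023.
\bibitem{CMM} E. Cornacchia, D. Mikulincer and E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.
\bibitem{FJS} J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{Feige} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{GMM} J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo methods. \emph{Acta Numer.} 24, 2015.
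\bibitem{Gra} L. Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.
\bibitem{HM} J. Horowitz and E. Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Ann. Statist.} 35, 2007.
\bibitem{KLSU} G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. \emph{COLT}, 2019.
\bibitem{KL} M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2021.
\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{LM} R. Li and E. Mossel. Noise sensitivity and learning lower bounds for hierarchical functions. arXiv:2502.05073.
\bibitem{LMSZ} H. Luo, A. Ma, L. Stephan and Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.
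\bibitem{MP} H. Mhaskar and T. Poggio. Deep vs.\ shallow networks: an approximation theory perspective. \emph{Anal. Appl.} 14, 2016.
\bibitem{Minsker} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46, 2018.
\bibitem{Nouy} A. Nouy. Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. \emph{Numer. Math.} 141, 2019.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Paulin} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem{SW} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
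\bibitem{Stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{TDPK} H. Tabanelli, Y. Dandi, L. Pesce and F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{ZT} I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269.
\bibitem{ZTPM} I. Ziemann, S. Tu, G. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
\end{thebibliography}

\end{document}
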